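# From Subsampling MCMC to Bayesian Coresets: A Model-Free Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling MCMC and Bayesian coresets are two ways to sample a posterior without visiting the whole dataset at every step. The first draws fresh data throughout the run and usually relies on precomputed control variates. The second commits to one weighted subset. We show that the second can imitate the first, with no structural assumption on the model. Suppose an algorithm produces a posterior draw from $k$ precomputed sums and $q$ independently sampled observations. Suppose its total variation error is at most $\varepsilon$ on the dataset and on every reweighting with the same sums. Then there is a coreset of size $\tilde O((q+k)^2/\delta^2)$ with error $O(\varepsilon)+\delta$. If the algorithm samples uniformly and no observation has large leverage on the sums, a uniform subsample with explicit weights suffices. The dependence $q^2/\delta^2$ is optimal up to logarithms. For Lipschitz log-likelihoods on a bounded subset of $\mathbb R^d$, the square disappears: size $\tilde O((k+1)qd/\delta^2)$ gives error $O(\varepsilon\log 2q)+\delta$. Lower bounds on coreset size in total variation therefore become lower bounds for all such algorithms.

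## 1 INTRODUCTION

A step of Markov chain Monte Carlo (MCMC) usually evaluates the likelihood of every observation, which makes posterior sampling expensive for large datasets. Two families of methods try to avoid this cost.

*Subsampling MCMC* uses a fresh random minibatch at each step (Welling and Teh, 2011; Korattikara et al., 2014). Its most effective versions first pass over the data to build control variates, such as sums of log-likelihood derivatives at a mode (Baker et al., 2019; Bierkens et al., 2019; Cornish et al., 2019; Quiroz et al., 2019). Its limitations are known in particular settings. Johndrow et al. (2020) show that reversible subsampling chains gain little unless the control variates nearly determine the posterior. Pillai et al. (2024) prove a lower bound for stochastic gradient Langevin dynamics in exponential families, and leave general precomputation open.

*Bayesian coresets* replace the data once and for all with a small weighted subset (Huggins et al., 2016). Recent methods choose the subset uniformly and then optimize its weights (Chen et al., 2022; Naik et al., 2022). Coreset MCMC (Chen and Campbell, 2024; Chen et al., 2025) does so while the chain runs, and its analysis assumes that an exact coreset exists. Good coresets are known to exist for exponential families and strongly log-concave models (Naik et al., 2022), and under subexponentiality and alignment conditions (Campbell, 2024).

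A central argument for coresets is that they need no hand-designed control variates, and Chen and Campbell (2024) support it with experiments against subsampling MCMC. But a subsampling chain has more freedom than a coreset. It may combine observations in any way, and it only has to be correct on average over its minibatches. A coreset must be correct for one fixed subset, using nothing but nonnegative weights. Is there a model in which a well-designed subsampling algorithm is cheap while every accurate coreset is enormous?

This work shows that the gap is at most quadratic. We consider any algorithm that uses $k$ sums over the data and $q$ independently sampled observations per draw, and that stays accurate when the data are reweighted without changing those sums. Up to logarithms and the dependence on accuracy, we prove the following in total variation.

- There is a coreset of size $(q+k)^2$ (Theorem 3.6). When the sums have no high-leverage observations, a subsample from the algorithm's own sampling distribution with closed-form weights is enough (Theorem 3.4).
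- The square is necessary in general (Proposition 3.7).
- For Lipschitz log-likelihoods on a bounded subset of $\mathbb R^d$, size $(k+1)qd$ is enough (Theorems 3.5 and 3.6).

The first result needs no smoothness, concavity, identifiability or moment condition. It holds for fixed data on any measurable parameter space. The algorithm need not be reversible, or even a Markov chain.

Several ingredients have precedents. Testing a sampler on reweighted data is the device of Pillai et al. (2024), and our weights are the calibration weights of survey sampling (Deville and Särndal, 1992). Coresets have been used as control variates (Salomone et al., 2020), which is the opposite direction to ours. Reductions with a quadratic loss appear in property testing (Goldreich and Trevisan, 2003) and in passing from differential privacy to stability under resampling (Rogers et al., 2016; Bun et al., 2023). The latter is closest in spirit. It requires a failure probability that is polynomially small in the sample size, whereas in our quadratic bound the sampler's error may be a small constant.

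## 2 BACKGROUND

Let $\pi_0$ be a prior on a measurable space $\Theta$, and let $\ell_1,\dots,\ell_N:\Theta\to\mathbb R$ be measurable log-likelihoods. Weights $w\in\mathbb R_+^N$ define
$$
\pi_w(d\theta)=\frac1{Z(w)}\exp\Big(\sum_n w_n\ell_n(\theta)\Big)\pi_0(d\theta).
$$
We assume throughout that $Z(w)<\infty$. The posterior $\pi$ corresponds to $w=(1,\dots,1)$. A coreset of size $M$ is a vector $w$ with at most $M$ nonzero entries, and its error is the total variation distance $\mathrm{TV}(\pi_w,\pi)$.

Fix a *sampling distribution* $\rho$ on $[N]$ with positive entries. The main case is $\rho_n=1/N$. We call any probability vector $\mu$ on $[N]$ a *reweighting*, and write $\pi_\mu$ for the posterior with weights $w_n=\mu_n/\rho_n$. With $f_n=\ell_n/\rho_n$,
$$
\pi_\mu(d\theta)\propto\exp\big(\mu\cdot f(\theta)\big)\,\pi_0(d\theta),\qquad \pi_\rho=\pi .
$$
We write $\nu_m$ for the empirical distribution of $m$ independent draws from $\rho$. For uniform $\rho$, the posterior $\pi_{\nu_M}$ is the `Unif` baseline of Chen and Campbell (2024), sampled with replacement. The letter $C$ denotes a universal constant that may change between appearances.

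## 3 CORESETS FROM SUBSAMPLING ALGORITHMS

### 3.1 Setup

Control variates are described by vectors $t_1,\dots,t_N\in\mathbb R^k$ and their stored sum $T=\sum_nt_n$. For example, $t_n=\nabla\ell_n(\hat\theta)$ gives first-order control variates at a reference point $\hat\theta$, with $k=d$. The case $k=0$ means that there are none. The reweightings that preserve the stored sum form the polytope
$$
\mathcal P=\Big\{\mu\ge0:\ \sum_n\mu_n=1,\ \ \sum_n\frac{\mu_n}{\rho_n}t_n=T\Big\}.
$$

**Definition 3.1.** A *subsampling algorithm of cost* $q\ge1$ is a Markov kernel $K$ from $[N]^q$ to $\Theta$. Its output distribution and error on the reweighting $\mu$ are
$$
A_\mu=\sum_{n_1,\dots,n_q}\mu_{n_1}\cdots\mu_{n_q}\,K(n_1,\dots,n_q;\cdot),\qquad \mathrm{err}(\mu)=\mathrm{TV}(A_\mu,\pi_\mu).
$$

The kernel may use $T$, any tuning parameters, the entire likelihood function of each sampled observation, and unlimited computation. For a Markov chain, $q$ is the total number of observations drawn up to the output, including burn-in. A random number of draws can be truncated at $q$, which adds the truncation probability to the error. Algorithms that choose observations adaptively, for example through a search tree, are not covered.

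Accuracy at $\rho$ alone has no content, since the kernel $K\equiv\pi$ achieves it. An algorithm that actually computes the posterior from its input should also work on other inputs with the same stored sum. We use two versions of this requirement. For a distribution $\nu$ on $[N]$, let
$$
e(\nu)=\sup\{\mathrm{err}(\mu):\ \mu\in\mathcal P,\ \mu\ge\nu/4\},\qquad \sup\emptyset=0 .
$$

**Assumption 3.2 (Accuracy under resampling).** $\mathrm{err}(\rho)\le\varepsilon$, and $\mathbb E\,e(\nu_m)\le\varepsilon$ for all $m\ge M$.

**Assumption 3.3 (Uniform accuracy).** $\mathrm{err}(\mu)\le\varepsilon$ for all $\mu\in\mathcal P$.

Assumption 3.3 implies Assumption 3.2 for every $M$. Neither says that $\pi_\mu$ is close to $\pi$. They only say that the algorithm samples the posterior of the data it is given.

Assumption 3.2 excuses the algorithm on degenerate reweightings. For example, take a log-concave prior, concave log-likelihoods with a common smoothness bound, and gradient control variates at the mode. Every $\mu\in\mathcal P$ then has the same mode and smoothness bound, and $\mu\ge\nu_m/4$ retains a quarter of the subsample's curvature. If random subsamples are strongly concave with high probability, any total variation guarantee stated in terms of these quantities verifies the assumption.

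### 3.2 Algorithm

The coreset is built without running $K$.

> **Algorithm 1: Calibrated subsample**
>
> 1. Draw $n_1,\dots,n_M$ independently from $\rho$.
> 2. Let $z\in\mathbb R^M$ minimize $\sum_iz_i^2$ subject to $\sum_iz_i=1$ and $\sum_iz_i\,t_{n_i}/\rho_{n_i}=T$.
> 3. If there is no solution, or $z$ has a negative entry, set $z_i=1/M$ for all $i$.
> 4. Return $\hat\mu=\sum_iz_i\delta_{n_i}$.

**Complexity:** Given $T$ and the sampled vectors $t_{n_i}$, step 2 is one least squares problem with $k+1$ constraints. When $k=0$, the output is $\nu_M$.

**Coherence:** Consider the functions on $[N]$ spanned by the constant $1$ and the coordinates of $t_n/\rho_n$. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be an orthonormal basis of this space in $L^2(\rho)$ with $\varphi_1\equiv1$, and set
$$
\kappa=\max_n\|\varphi(n)\|^2 .
$$
The $\rho$-average of $\|\varphi(n)\|^2$ is $r\le k+1$. Thus $\kappa=O(k+1)$ when no observation has unusually large leverage, and $\kappa=1$ when $k=0$.

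### 3.3 Error Analysis

All proofs are in Appendix A. Our main result is the following.

**Theorem 3.4.** *Let $M\ge2$, and suppose a subsampling algorithm of cost $q$ satisfies Assumption 3.2. Then the output of Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{TV}(\pi_{\hat\mu},\pi)\le C\left(\varepsilon+\frac{(q+\kappa)\log M}{\sqrt M}\right).
$$

When $k=0$ and $M\gg q^2$, a birthday argument shows that the *mixture* $\mathbb E\,\pi_{\hat\mu}$ is close to $\pi$. This says nothing about a single coreset. For example, a kernel that returns one of its inputs has $\mathbb E A_{\nu_M}=A_\rho$, although $A_{\nu_M}$ can be nearly singular to $A_\rho$. The proof must use the fact that $\log\pi_\mu$ is affine in $\mu$ up to normalization.

It does so in two steps. First, the algorithm barely notices when weight of order $1/q$ is moved onto a few observations, so the posterior changes little. By affinity, the $q$ observations that the algorithm read, of total weight $q/M$, cannot have raised the posterior density of its output by much.

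Second, its output is both nearly a draw from the coreset posterior and nearly a draw from $\pi$ that is independent of the unread observations. If the two posteriors were far apart, a likelihood ratio test built from the unread observations would tell these descriptions apart. The first step shows that this test has almost no power.

In low dimensions the square can be removed. We say that the model has *entropy* $D\ge1$ if $\Theta$ can be partitioned into at most $e^D$ measurable cells, on each of which every $f_n$ varies by at most $\varepsilon$. If $\rho$ is uniform and each $\ell_n$ is $L$-Lipschitz on a subset of a ball of radius $R$ in $\mathbb R^d$, one may take $D=d\log(3+4NLR/\varepsilon)$.

**Theorem 3.5.** *Let $k=0$ and $M\ge2$. Suppose a subsampling algorithm of cost $q$ satisfies Assumption 3.2, and the model has entropy $D$. Then*
$$
\mathbb E\,\mathrm{TV}(\pi_{\nu_M},\pi)\le C\left(\varepsilon\log(2q)+\sqrt{\frac{qD}{M}}\,\log M\right).
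$$

Changing how the coreset points are selected extends both results to arbitrary control variates.

**Theorem 3.6.** *Let $M\ge2$, and suppose a subsampling algorithm of cost $q$ satisfies Assumption 3.3, for any $t_1,\dots,t_N\in\mathbb R^k$.*

*(a) There is a coreset of size $M$ with error at most $C\big(\varepsilon+(q+k)\log^2M/\sqrt M\big)$.*

*(b) If the model has entropy $D$, there is a coreset of size $(k+1)M$ with error at most $C\big(\varepsilon\log(2q)+\sqrt{qD/M}\,\log M\big)$.*

### 3.4 Intuition from a Representative Model

Consider $N$ machines with independent failure rates $\theta_n\sim\mathrm{Exp}(1)$. Each machine is observed for time $b/N$ and does not fail, so $\ell_n(\theta)=-b\theta_n/N$. The posterior lowers every rate slightly.

A subsampling algorithm can reproduce this by substantially lowering about $b$ randomly chosen rates, because the average over its choices is correct. A fixed coreset leaves every rate outside its support at the prior. The resulting small errors accumulate and are detectable when $N$ is of order $b^2$. Appendix B makes this precise.

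**Proposition 3.7.** *In this model let $N=2M$, $1\le b\le\sqrt M$, $\varepsilon\in(0,1)$ and $k=0$, with $\rho$ uniform. Some subsampling algorithm of cost $q=\lceil(b+1)\log(N/\varepsilon)\rceil$ satisfies Assumption 3.3. Every coreset of size $M$ has error at least $b/(41\sqrt M)$.*

Taking $\varepsilon=1/N$ shows that the rate $q/\sqrt M$ in Theorems 3.4 and 3.6(a) is optimal up to logarithms, even when both the points and the weights are chosen freely.

## 4 CONSEQUENCES

**Optimized weights compete with control variates.** Let $\rho$ be uniform. Algorithm 1 returns nonnegative weights that sum to $N$ on a uniform subsample, which is the family that Coreset MCMC searches. The subsample is drawn without reference to $K$ or $t$. Hence the weights minimizing total variation on it satisfy the bound of Theorem 3.4 for the *best* algorithm and control variates meeting Assumption 3.2, even if nobody knows them.

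**Without control variates, the naive baseline is optimal up to a square.** Let $k=0$. Let $Q(\delta)$ be the least cost of an algorithm satisfying Assumption 3.3 with error $\delta$. Let $U(\delta)$ be the least $M$ such that, for every $\mu$, the posterior of an equally weighted sample of size $M$ from $\mu$ is within $\delta$ of $\pi_\mu$ in expectation. Sampling that posterior is itself a subsampling algorithm. Applying Theorem 3.4 with each $\mu$ in the role of $\rho$, keeping $f$ fixed, therefore gives
$$
Q(\delta)\le U(\delta)\le\tilde O\big(Q(\delta/C)^2/\delta^2\big).
$$

**Lower bounds transfer.** Suppose every coreset of size $M\ge2$ has error above $\delta$. By Theorem 3.6(a), any algorithm satisfying Assumption 3.3 with $\varepsilon\le\delta/C$ must have
$$
q+k\ge\frac{\delta\sqrt M}{C\log^2M},
$$
whatever its sampling distribution, control variates and dynamics.

**Total variation cannot be replaced by $\mathrm{KL}(\pi_w\|\pi)$.** Let $\Theta=\{0,\dots,N\}$, give each $n\ge1$ prior mass $\varepsilon/N$, and let $\ell_n(\theta)=-B\,\mathbb 1[\theta=n]$ with $B>0$. The algorithm that always returns $0$ satisfies Assumption 3.3. If $w_n=0$, then $\pi_w(n)\ge\varepsilon/N$, while $\pi(n)\to0$ as $B\to\infty$. So the KL divergence of every coreset of size less than $N$ diverges.

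## 5 CONCLUSION

This paper gave a reduction from subsampling algorithms to Bayesian coresets. An algorithm that uses stored sums and independent draws, and that remains accurate under reweighting, certifies a coreset whose size is at most about the square of its cost plus the number of sums. The square is necessary in general. In models of small entropy the size is linear in the cost.

The results concern coreset size and not the time needed to sample the coreset posterior. We have not shown that the gradient iteration of Coreset MCMC finds these weights when the control variates are unknown. We have also not determined the optimal dependence on $k$ and $D$.

## A PROOFS

Densities are taken with respect to $\pi_0$. Let $\psi(x)=\max(-1,\min(1,x))$, which is odd, nondecreasing and 1-Lipschitz.

### A.1 Two lemmas

**Lemma A.1 (Stability).** *Let $p$ and $p_\gamma$ be positive probability densities, where $\gamma$ ranges over probability vectors on $[m]$. Let $X_\gamma=\log(p_\gamma/p)$, and write $X_i$ when $\gamma$ is the point mass at $i$. Suppose that $X_\gamma-\sum_i\gamma_iX_i$ is constant in $\theta$, and that $p(B)\le2p_\gamma(B)+\zeta$ for all $\gamma$ and all measurable $B$. Then:*

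*(a) $p(X_\gamma<-\log4)\le2\zeta$ for each $\gamma$;*

*(b) $p(\max_iX_i>2\log m)\le1/m$;*

*(c) if $\zeta\le1/8$, then $X_\gamma\le\max_iX_i+3\log(2m)$ for all $\gamma$.*

*Proof.* For (a), the set $B=\{p_\gamma<p/4\}$ satisfies $p(B)\le p(B)/2+\zeta$. For (b), use $\mathbb E_pe^{X_i}=1$, Markov's inequality and a union bound.

For (c) we use the halving argument for approximately convex functions (Cholewa, 1984). Let $g(\gamma)=X_\gamma-\sum_i\gamma_iX_i$. If $\gamma=\lambda\gamma'+(1-\lambda)\gamma''$, then $p_\gamma=p_{\gamma'}^\lambda p_{\gamma''}^{1-\lambda}/J$ for a constant $J$. By (a),
$$
J\ge\tfrac14\,p\big(p_{\gamma'}\ge p/4,\ p_{\gamma''}\ge p/4\big)\ge\tfrac14(1-4\zeta)\ge\tfrac18 .
$$
Hence $g(\gamma)\le\lambda g(\gamma')+(1-\lambda)g(\gamma'')+\log8$. The function $g$ vanishes at point masses, so repeatedly splitting the support of $\gamma$ in half gives $g(\gamma)\le\lceil\log_2m\rceil\log8\le3\log(2m)$. ∎

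**Lemma A.2 (Testing).** *Let $p,p'$ be positive probability densities, let $(\theta,\theta')\sim p\otimes p'$, and let*
$$
\Delta=\log\frac{p(\theta)p'(\theta')}{p(\theta')p'(\theta)} .
$$
*For every positive symmetric function $b=b(\theta,\theta')$,*
$$
\mathbb E\,\psi(\Delta/b)=\mathbb E\big[|\psi(\Delta/b)|\tanh(|\Delta|/2)\big],\qquad
\mathrm{TV}(p,p')\le\mathbb E\,\psi(\Delta/b)+\mathbb E\min(1,b).
$$

*Proof.* Let $P=p\otimes p'$ and $P'=p'\otimes p$, so that $P-P'=(P+P')\tanh(\Delta/2)$. For bounded antisymmetric $F$,
$$
\mathbb EF=\tfrac12\int F\,(P-P')=\mathbb E[F\tanh(\Delta/2)],
$$
because $F\tanh(\Delta/2)$ is symmetric. Taking $F=\psi(\Delta/b)$ gives the identity. Taking $F=\operatorname{sign}\Delta$ gives $\mathbb E\tanh(|\Delta|/2)=\mathrm{TV}(P,P')\ge\mathrm{TV}(p,p')$. Finally, $(1-|\psi(\Delta/b)|)\tanh(|\Delta|/2)$ vanishes when $|\Delta|\ge b$ and is at most $\min(1,b)$ otherwise. ∎

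### A.2 Proof of Theorem 3.4

Let $s=q+\kappa\ge2$. We may assume $M\ge100s^2$, since otherwise the bound is trivial for large $C$. Let $m=M+q$, so that $400\le m\le2M$ and $q\kappa\le m/400$. Draw $n_1,\dots,n_m$ independently from $\rho$. We identify a probability vector $v$ on $[m]$ with the reweighting $\sum_iv_i\delta_{n_i}$.

For a set $S\subset[m]$ of size $q$, let $\varepsilon_S$ be the value of $e(\cdot)$ at the empirical distribution of $(n_i)_{i\notin S}$. Write $\varepsilon_0$ when $S=\{M+1,\dots,m\}$. Each $\varepsilon_S$ has mean at most $\varepsilon$, and
$$
v\in\mathcal P\ \text{ and }\ v_i\ge\tfrac1{2m}\text{ for all }i\notin S\quad\Longrightarrow\quad\mathrm{err}(v)\le\varepsilon_S. \tag{1}
$$
Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{TV}(A_v,A_{v'})\le\sqrt{q\,\chi^2(v\|v')/2}. \tag{2}
$$

**Step 1: calibration.** Let $\Phi$ be the matrix with rows $\varphi(n_i)^\top$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^r$. Then $\Phi\mathbf e=\mathbf 1$, and a vector $v\ge0$ lies in $\mathcal P$ exactly when $\Phi^\top v=\mathbf e$. Put $G=\Phi^\top\Phi/m$, $\bar\varphi=G\mathbf e$ and $\zeta=3\varepsilon_0+2/m$. Define
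$$
\mathcal E=\Big\{\|G-I\|_F\le\tfrac12,\quad\|\bar\varphi-\mathbf e\|\le\tfrac1{8\sqrt\kappa},\quad\zeta\le\tfrac18\Big\}.
$$
We have $\mathbb E\|G-I\|_F^2\le\kappa^2/m$ and $\mathbb E\|\bar\varphi-\mathbf e\|^2\le\kappa/m$. Markov's inequality therefore gives $\mathbb P(\mathcal E^c)\le C(\varepsilon+\kappa^2/m)$. We work on $\mathcal E$ through the end of Step 3.

The calibration weights for all $m$ points are $z=\Phi G^{-1}\mathbf e/m$. Since $z-\mathbf 1/m=\Phi G^{-1}(\mathbf e-\bar\varphi)/m$,
$$
\frac3{4m}\le z_i\le\frac5{4m},\qquad\chi^2(z\,\|\,\mathbf 1/m)\le2\|\bar\varphi-\mathbf e\|^2. \tag{3}
$$
Let $H=\Phi G^{-1}\Phi^\top/m$ be the orthogonal projection onto the column span of $\Phi$. Then $H\mathbf 1=\mathbf 1$, $\Phi^\top(I-H)=0$ and $|H_{ij}|\le2\kappa/m$.

**Step 2: upweighting.** Let $\lambda=\log_2m\ge8$ and $a=1/(5s\lambda)$, so that $a\kappa\le1/40$. For a probability vector $\gamma$ on $[m]$, define
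$$
z^\gamma=z+a(I-H)\gamma .
$$
Its entries are at least $3/(4m)-2a\kappa/m\ge1/(2m)$, and $\Phi^\top z^\gamma=\mathbf e$. By (1), both $z$ and $z^\gamma$ have error at most $\varepsilon_0$.

We have $z^\gamma_j/z_j\ge1-u_j$, where $u_j=a(H\gamma)_j/z_j$. For $j\sim z$,
$$
|u_j|\le3a\kappa\le\tfrac12,\qquad\mathbb Eu_j=a,\qquad\mathbb Eu_j^2\le\tfrac{4m}3a^2\,\gamma^\top H\gamma\le3a^2\kappa .
$$
Let $Y_j=u_j+u_j^2$. Then $\log(1-u_j)\ge-Y_j$ and $|\lambda Y_j|\le1$. Using $e^x\le1+x+x^2$ for $x\le1$,
$$
\big(\mathbb Ee^{\lambda Y_j}\big)^q\le\exp\big(\tfrac32q\lambda a+7q\lambda^2a^2\kappa\big)\le2 .
$$
By Markov's inequality, the sum of $q$ independent copies of $Y_j$ exceeds $\log2$ with probability at most $2\cdot2^{-\lambda}=2/m$. Outside that event, the likelihood ratio of $q$ draws from $z^\gamma$ against $q$ draws from $z$ is at least $1/2$. Hence $A_z(B)\le2A_{z^\gamma}(B)+2/m$, and so
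$$
\pi_z(B)\le2\pi_{z^\gamma}(B)+\zeta .
$$
Since $z^\gamma$ is affine in $\gamma$, Lemma A.1 applies with $p=\pi_z$ and $p_\gamma=\pi_{z^\gamma}$.

**Step 3: deletion.** Fix $S\subset[m]$ of size $q$. Let $\alpha\in\mathbb R^m$ vanish outside $S$, with $\alpha_S=(I-H_{SS})^{-1}z_S$. The absolute row sums of $H_{SS}$ are at most $2\kappa q/m\le1/200$. The Neumann series and (3) therefore give $0<\alpha_i\le2/m$ on $S$. Put
$$
y=z-(I-H)\alpha .
$$
Then $y$ vanishes on $S$, and $\Phi^\top y=\mathbf e$. Outside $S$ it agrees with $z+H\alpha$, which lies in the column span of $\Phi$. So $y$ is the minimum-norm solution of the calibration equations for $(n_i)_{i\notin S}$.

Also $|(H\alpha)_j|\le4\kappa q/m^2\le1/(100m)$, so $y_j\ge1/(2m)$ outside $S$. Thus $y$ is the output of Algorithm 1 on $(n_i)_{i\notin S}$, and $\mathrm{err}(y)\le\varepsilon_S$. Moreover,
$$
\chi^2(y\|z)\le\frac{5q}{4m}+\frac{4m}3\,\alpha^\top H\alpha\le\frac{5q}{4m}+\frac{32\kappa q^2}{3m^2}\le\frac{2q}m .
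$$
By (2),
$$
\mathrm{TV}(\pi_y,\pi_z)\le\varepsilon_S+\varepsilon_0+q/\sqrt m. \tag{4}
$$
Finally, deletion is a short step opposite to an upweighting direction. With $\gamma=\alpha/\|\alpha\|_1$,
$$
z-y=\frac{\|\alpha\|_1}a\,(z^\gamma-z),\qquad\frac{\|\alpha\|_1}a\le\frac{10qs\lambda}m. \tag{5}
$$

**Step 4: the test.** Draw positions $j_1,\dots,j_q$ uniformly without replacement from $[m]$, and let $S$ be their set. Draw $\theta\sim K(n_{j_1},\dots,n_{j_q};\cdot)$. Let $\hat\mu$ be the output of Algorithm 1 on $(n_i)_{i\notin S}$, which has the distribution in the theorem. Given all of these, draw $\theta'\sim\pi_{\hat\mu}$. For a reweighting $v$, put
$$
\Delta_v=(v-\rho)\cdot\big(f(\theta')-f(\theta)\big).
$$

Given $S$ and $(n_i)_{i\notin S}$, the pair $(\theta,\theta')$ has distribution $A_\rho\otimes\pi_{\hat\mu}$. Since $\mathrm{err}(\rho)\le\varepsilon$, Lemma A.2 gives, for any constant $h>0$,
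$$
\mathbb E\,\mathrm{TV}(\pi_{\hat\mu},\pi)\le\mathbb E\,\psi(\Delta_{\hat\mu}/h)+h+2\varepsilon. \tag{6}
$$

We bound the right side by conditioning instead on $n_1,\dots,n_m$. The event $\mathcal E^c$ contributes at most $\mathbb P(\mathcal E^c)$. On $\mathcal E$ we have $\hat\mu=y$. By (4), we may replace $\theta'$ with a draw from $\pi_z$ that is conditionally independent of $(S,\theta)$, at an expected cost of at most $4\varepsilon+2q/\sqrt m$.

Sampling $q$ positions with and without replacement differ by at most $q^2/m$ in total variation. By (2) and (3), the conditional distribution of $\theta$ is therefore within
$$
\beta=\varepsilon_0+\sqrt q\,\|\bar\varphi-\mathbf e\|+q^2/m
$$
of $\pi_z$. Since $\Delta_z$ is antisymmetric in $(\theta,\theta')$, the conditional mean of $\psi(\Delta_z/h)$ is at most $2\beta$.

It remains to compare $\Delta_y$ with $\Delta_z$. By (5),
$$
\Delta_y-\Delta_z=\frac{\|\alpha\|_1}a\big(X_\gamma(\theta)-X_\gamma(\theta')\big).
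$$
The vector $\gamma$ depends on $S$ and so may be correlated with $\theta$. However, Lemma A.1(b,c) holds for all $\gamma$ at once. It gives $X_\gamma(\theta)\le2\log m+3\log(2m)$ except with conditional probability $\beta+1/m$. The vector $\gamma$ is conditionally independent of $\theta'$, so Lemma A.1(a) gives $X_\gamma(\theta')\ge-\log4$ except with conditional probability $2\zeta$. Outside these events,
$$
\Delta_y\le\Delta_z+\eta,\qquad\eta=\frac{50qs\lambda\log(2m)}m\le\frac{Cs^2\log^2M}M .
$$
The conditional mean of $\psi(\Delta_y/h)$ is thus at most $2\beta+\eta/h+2(\beta+1/m+2\zeta)$. Both $\mathbb E\beta$ and $\mathbb E\zeta$ are at most $C(\varepsilon+s/\sqrt M)$. Substituting into (6) with $h=\sqrt\eta$ proves the theorem. ∎

### A.3 Proof of Theorem 3.5

We may assume $D\le q\le M$. If $q<D$, Theorem 3.4 gives the result, and if $q>M$ the bound is trivial.

Replace $f$ on each cell by its value at one point of that cell. Each $\pi_\mu$ moves by at most $1-e^{-2\varepsilon}\le2\varepsilon$ in total variation. After tripling $\varepsilon$, we may therefore assume that $f(\theta)$ takes at most $e^D$ values.

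We will show that independent copies $\nu,\nu'$ of $\nu_m$, for $m\ge M$, satisfy
$$
\mathbb E\,\mathrm{TV}(\pi_\nu,\pi_{\nu'})\le C(\varepsilon+h),\qquad h=\sqrt{\frac{qD\log(2m)}m}. \tag{7}
$$
This implies the theorem. By Cauchy–Schwarz, $\pi_{(\nu+\nu')/2}\ge\sqrt{\pi_\nu\pi_{\nu'}}\ge\min(\pi_\nu,\pi_{\nu'})$. Hence $\mathrm{TV}(\pi_\nu,\pi_{(\nu+\nu')/2})\le\mathrm{TV}(\pi_\nu,\pi_{\nu'})$, and
$$
\mathbb E\,\mathrm{TV}(\pi_{\nu_m},\pi)\le\mathbb E\,\mathrm{TV}(\pi_{\nu_{2m}},\pi)+C(\varepsilon+h).
$$
Sum this over $m=2^jM$ for $0\le j<J=\lceil\log_2q\rceil$. The values of $h$ sum to at most $C\sqrt{qD\log M/M}$. At size $2^JM\in[qM,2qM]$, Theorem 3.4 bounds the error by $C(\varepsilon+\sqrt{q/M}\log M)$.

To prove (7) we may assume $h\le1/6$, so that $q\le m/36$.

**Step 1: two runs.** Draw $n_1,\dots,n_{2m}$ independently from $\rho$. Let $\nu$ and $\nu'$ be the empirical distributions of the two halves. Run $K$ on $q$ positions drawn uniformly with replacement from the first half, obtaining $\theta$. Enlarge the set of positions used, uniformly at random within that half, to a set $S$ of size exactly $q$. Independently obtain $\theta'$ and $S'$ from the second half. Given the indices, $(\theta,\theta')\sim A_\nu\otimes A_{\nu'}$.

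Let $F(n)=f_n(\theta)-f_n(\theta')$, and let $\bar F$ be the mean of $F(n_j)$ over $j\le2m$. Define
$$
y_j=\frac{F(n_j)-\bar F}m,\qquad b=h+\|y\|_2,\qquad u=y/b .
$$
Then $\sum_ju_j=0$, $\|u\|_2\le1$, and $b$ is symmetric in $(\theta,\theta')$. The statistic of Lemma A.2 for $(\pi_\nu,\pi_{\nu'})$ is $\Delta=\sum_{j\le m}y_j-\sum_{j>m}y_j$. Write
$$
W=\sum_{j\in S}u_j-\sum_{j\in S'}u_j,\qquad V=\Delta/b-W,\qquad R=\sum_{j\in S\cup S'}u_j^2 .
$$

**Step 2: the observations that were read.** We claim that
$$
\mathbb E\min\big(1,(W+R/2)_+\big)\le C(\varepsilon+h). \tag{8}
$$
Let $g(x)=x+x^2/2$, so that $W+R/2=\sum_Sg(u_j)+\sum_{S'}g(-u_j)$. Exchanging the two runs shows that these two sums have the same distribution, so we bound the first. Let $\tau_0=h/D$ and $\tau=6\tau_0\le1$. Since $g$ is increasing and 2-Lipschitz on $[-1,1]$,
$$
g(u_j)\le\xi_j+2(u_j-\tau)_+,\qquad\xi_j=g(\min(u_j,\tau)).
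$$

*The truncated terms.* We have $\xi_j\le3\tau/2$, $\sum_j\xi_j\le1/2$ and $\sum_j\xi_j^2\le9/4$. Fix a pair of cells in place of $(\theta,\theta')$, and condition on the multiset of all $2m$ indices. The values $(\xi_j)_{j\in S}$ are then a sample without replacement from $2m$ fixed numbers. The moment generating function of their sum is at most that for sampling with replacement (Hoeffding, 1963, Theorem 4). With $\lambda=2/(3\tau)$, this gives
$$
\mathbb E\exp\Big(\lambda\sum_{j\in S}\xi_j\Big)\le\exp\Big(\frac q{2m}\big(\tfrac\lambda2+\tfrac{9\lambda^2}4\big)\Big).
$$
There are at most $e^{2D}$ pairs of cells. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality gives, for the actual pair,
$$
\mathbb E\Big(\sum_{j\in S}\xi_j\Big)_+\le\frac{2D+1}\lambda+\frac q{4m}+\frac{9\lambda q}{8m}\le5D\tau+\frac q{m\tau}\le31h .
$$

*The large terms.* For a probability vector $\gamma$ on $[m]$, consider the reweighting
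$$
\Big(1-\frac1{2q}\Big)\nu+\frac1{2q}\sum_{j\le m}\gamma_j\delta_{n_j}.
$$
It dominates $\nu/4$, and $(1-\frac1{2q})^q\ge\frac12$. So Lemma A.1 applies to the posteriors of these reweightings, with $p=\pi_\nu$ and $\zeta=3e(\nu)$. For $j\le m$,
$$
y_j=\frac{2q}m\big(X_j(\theta)-X_j(\theta')\big)+\frac\Delta{2m}.
$$
The first terms sum to zero over $j\le m$, so $b\ge\frac{2q}m\|X(\theta)-X(\theta')\|_2$. Also $|\Delta|\le\sqrt{2m}\,b$.

Let $r_j=(-X_j(\theta')-\log4)_+$. If $X_j(\theta)\ge-\log4$, then $|X_j(\theta)-X_j(\theta')|\ge r_j$. Condition on the indices and on $\theta'$. Then $\theta\sim A_\nu$, which is within $e(\nu)$ of $\pi_\nu$. Apply Lemma A.1(b), and apply Markov's inequality with Lemma A.1(a) to $\sum_jr_j^2\,\mathbb 1[X_j(\theta)<-\log4]$. Except with probability $13e(\nu)+1/m$, we get
$$
\max_jX_j(\theta)\le2\log m\qquad\text{and}\qquad\|X(\theta)-X(\theta')\|_2^2\ge\|r\|_2^2/2 .
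$$
Let $\hat r=r/\|r\|_2$, with $\hat r=0$ if $r=0$. On this event, for all $j\le m$,
$$
u_j\le\frac{4q\log(2m)}{mh}+\frac1{\sqrt{2m}}+\sqrt2\,\hat r_j\le5\tau_0+\sqrt2\,\hat r_j,
$$
where the last step uses $q\ge D$. Therefore $(u_j-\tau)_+\le(\sqrt2\,\hat r_j-\tau_0)_+\le\hat r_j^2/(2\tau_0)$.

The vector $\hat r$ depends only on the indices and $\theta'$, so it is independent of $S$. Hence
$$
\mathbb E\sum_{j\in S}\frac{\hat r_j^2}{2\tau_0}\le\frac q{2m\tau_0}\le h .
$$
Together with the bound on the truncated terms, this proves (8).

**Step 3: the observations that were not read.** Let $\mathcal F$ record $S$, $S'$, the indices at those positions, $\theta$, $\theta'$, and the multiset of the remaining indices. It determines $b$, $W$ and $R$. Given $\mathcal F$, the remaining indices are split uniformly into two equal halves, so $V$ is symmetric. Since $\psi(W+V)\le\psi(V)+\min(2,W_+)$, inequality (8) gives
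$$
\mathbb E\,\psi(\Delta/b)\le C(\varepsilon+h). \tag{9}
$$

Now suppose that $\|y\|_2\ge h$ and $W+R/2\le1/64$. We claim that
$$
\mathbb P\big(|\Delta|\ge b/64\mid\mathcal F\big)\ge1/96. \tag{10}
$$
If $R>1/16$, then $W\le-1/64$, and (10) follows from the symmetry of $V$.

If $R\le1/16$, let $\sigma^2$ be the centered sum of squares of $(u_j)_{j\notin S\cup S'}$. Since $\|u\|_2^2\ge1/4$ and $\sum_ju_j=0$,
$$
\sigma^2\ge\frac14-R-\frac{qR}{m-q}\ge\frac18 .
$$
A uniform split of $n=2(m-q)$ values has $\mathbb E[V^2\mid\mathcal F]=\sigma^2n/(n-1)\ge\sigma^2$. It can be generated by a random perfect matching followed by an independent sign for each pair. The fourth moment bound for Rademacher sums then gives $\mathbb E[V^4\mid\mathcal F]\le3(2\sigma^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|V|\ge1/4\mid\mathcal F)\ge1/48$. The symmetry of $V$ now gives (10).

When $|\Delta|\ge b/64$, we have $|\psi(\Delta/b)|\tanh(|\Delta|/2)\ge\min(1,b)/C$. When $\|y\|_2<h$, we have $b<2h$. By (8), the event $W+R/2>1/64$ has probability at most $C(\varepsilon+h)$. So (10) implies
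$$
\mathbb E\min(1,b)\le C\,\mathbb E\big[|\psi(\Delta/b)|\tanh(|\Delta|/2)\big]+C(\varepsilon+h). \tag{11}
$$

**Step 4: conclusion.** The integrands in (9) and (11) are bounded functions of the indices and $(\theta,\theta')$. Replacing $A_\nu\otimes A_{\nu'}$ by $\pi_\nu\otimes\pi_{\nu'}$ changes each expectation by at most $4\varepsilon$. Under this new distribution, the identity in Lemma A.2 together with (9) and (11) gives $\mathbb E\min(1,b)\le C(\varepsilon+h)$. The inequality in Lemma A.2 then gives (7). ∎

### A.4 Proof of Theorem 3.6

**(a)** We change the sampling distribution to make the coherence small, in the manner of Lewis weights (Cohen and Peng, 2015). Let $x_n=(\rho_n,t_n)$, expressed in a basis of the span of these vectors. The span has dimension $r\le k+1$. Choose $p$ to minimize $\log\det B$, where $B=\sum_nx_nx_n^\top/p_n$, subject to $p_n\ge\rho_n/4$ and $\sum_np_n=1/2$.

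The derivative of the objective in $p_n$ is $-L_n$, where $L_n=x_n^\top B^{-1}x_n/p_n^2$. By optimality, every $n$ with $p_n>\rho_n/4$ maximizes $L_n$. These indices have total $p$-mass at least $1/4$, and $\sum_np_nL_n=r$. Hence $\max_nL_n\le4r$.

Add a dummy observation $0$ with $p_0=1/2$, $\ell_0=0$ and $x_0=0$. Use $p$ as the sampling distribution and $x_n$ as the control variates. Under $p$, the vector $x_n/p_n$ has second moment $B$ and vanishes with probability at least $1/2$. By Cauchy–Schwarz, its mean $\bar x$ satisfies $\bar x\bar x^\top\preceq B/2$. Its covariance is therefore at least $B/2$, and the new coherence is at most
$$
1+2\max_n\,(x_n/p_n-\bar x)^\top B^{-1}(x_n/p_n-\bar x)\le16r+3 .
$$

Let $\mu'$ be in the new polytope. Then $\mu_n=\rho_n\mu'_n/p_n$, for $n\ge1$, defines an element of $\mathcal P$ with the same posterior. Draw $n\sim\mu'$ and keep it with probability $\rho_n/(4p_n)$, never keeping $0$. A draw is kept with probability exactly $1/4$, and kept draws have distribution $\mu$.

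By Hoeffding's inequality, $q'=8q+\lceil32\log M\rceil$ draws yield at least $q$ kept draws except with probability $1/M$. Running $K$ on the first $q$ of them gives an algorithm of cost $q'$ that satisfies Assumption 3.3 for the new problem with error $\varepsilon+1/M$. Apply Theorem 3.4, choose an outcome whose error is at most the mean, and discard the dummy observation.

**(b)** The polytope $\mathcal P$ is cut out of the nonnegative orthant by $k+1$ equations, so each vertex has at most $k+1$ nonzero entries. Write $\rho=\sum_v\rho'_v\,v$ as a convex combination of vertices with all $\rho'_v>0$. Treat these vertices as the observations of a new problem with sampling distribution $\rho'$, no control variates, and $f'_v=v\cdot f$. This problem has posterior $\pi$ and entropy $D$.

Any reweighting $\mu'$ of the vertices has the same posterior as $\mu=\sum_v\mu'_v\,v\in\mathcal P$. Drawing $v\sim\mu'$ and then $n\sim v$ produces a draw from $\mu$. So the new problem has an algorithm of cost $q$ satisfying Assumption 3.3. Theorem 3.5 gives $M$ vertices whose average has the required error, and this average has at most $(k+1)M$ nonzero entries. ∎

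## B FAILURE RATE EXAMPLE

We prove Proposition 3.7. Under $\pi_\mu$, the coordinates $\theta_n$ are independent exponentials with rates $1+b\mu_n$.

**The algorithm.** Draw independent $E_1,\dots,E_N\sim\mathrm{Exp}(1)$ and the arrival times $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $b$. Given the sampled indices $n_1,\dots,n_q$, return
$$
\theta_n=\min\big(E_n,\ \min\{\tau_l:\ l\le q,\ n_l=n\}\big),\qquad\min\emptyset=\infty .
$$
With infinitely many indices, the arrivals labelled $n$ would form independent Poisson processes of rates $b\mu_n$, and the output would have distribution exactly $\pi_\mu$. Stopping after $q$ indices changes the output only if $\max_nE_n>\tau_q$. For every $\mu$, therefore,
$$
\mathrm{err}(\mu)\le N\,\mathbb Ee^{-\tau_q}=N\Big(\frac b{b+1}\Big)^q\le Ne^{-q/(b+1)}\le\varepsilon .
$$

**The lower bound.** A coreset of size $M$ gives zero weight to at least $M$ of the $2M$ observations. Consider the sum of $M$ such coordinates, and let $\Gamma\sim\mathrm{Gamma}(M,1)$. The sum is distributed as $\Gamma$ under $\pi_w$, and as $\Gamma/(1+b/(2M))$ under $\pi$. Comparing the probabilities that it is at most $M$ gives
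$$
\mathrm{TV}(\pi_w,\pi)\ge\mathbb P(M<\Gamma\le M+b/2).
$$
The density of $\Gamma$ at $M$ is $M^Me^{-M}/M!\ge1/(e\sqrt M)$. On $[M,M+\sqrt M]$ its logarithmic derivative is at least $-(\sqrt M+1)/M$, so the density is at least $e^{-3}/\sqrt M$ on that interval. Since $b\le\sqrt M$, the error is at least $b/(2e^3\sqrt M)\ge b/(41\sqrt M)$. ∎
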